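# Constraint graphs that are ergodic at a given degree but mix slowly for all fugacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a constraint graph, and suppose that the $H$-colorings of every graph of maximum degree at most $\Delta$ are connected under single vertex recolorings. Are there fugacities on $H$ for which the Glauber dynamics mixes rapidly on all these graphs? The answer is yes if $H$ is dismantleable, by a theorem of Dyer, Jerrum and Vigoda, and if $H$ is complete, by the recent proof of Jerrum's conjecture. We show that in general it is no, for every $\Delta\ge3$. In our example any two colorings of any such $n$-vertex graph are at most $14n$ recolorings apart. Yet on a sequence of $\Delta$-regular graphs the mixing time is at least $2^{n-2}$ for all fugacities, even ones that vary from vertex to vertex. For the same $H$ and suitable fugacities, a dynamics that can update two adjacent vertices together mixes in time $O(n\log n)$. A second example has exponential diameter. For each $\Delta\ge3$, both the connectivity hypothesis and the existence of good fugacities are undecidable.

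# 1 Introduction

A Markov chain must be irreducible before it can mix rapidly. For the Glauber dynamics on graph homomorphisms there are two prominent settings in which, given a free choice of weights, nothing more is needed. We ask whether this is a general principle.

Throughout, $G=(V_G,E_G)$ is a finite simple graph on $n$ vertices. The constraint graph $H=(V_H,E_H)$ has $h$ vertices, called *colors*, and loops are permitted. An *$H$-coloring* of $G$ is a map $\sigma:V_G\to V_H$ that takes edges to edges, and $\Omega$ is the set of these maps. Positive *fugacities* $\lambda(c)$, $c\in V_H$, determine the *Gibbs distribution*

$$\pi(\sigma)\propto\prod_{v\in V_G}\lambda(\sigma(v)).$$

One step of the *Glauber dynamics*, which preserves $\pi$, runs as follows.

G1. Pick a uniformly random vertex $v$ of $G$.

G2. Redraw the color of $v$ from $\pi$, conditioned on the colors of all other vertices.

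Call $H$ *$\Delta$-ergodic* if, for every $G$ of maximum degree at most $\Delta$, the set $\Omega$ is non-empty and this chain is irreducible. The property does not involve the fugacities. Apart from a convention about empty $\Omega$, it is what Brightwell and Winkler [7] call $(\Delta+2)$-mobility. Call $H$ *$\Delta$-tunable* if some choice of fugacities makes the mixing time polynomial in $n$, uniformly over these $G$.

The first setting is that of *dismantleable* graphs. Brightwell and Winkler [6] showed that, edgeless graphs aside, these are exactly the graphs that are $\Delta$-ergodic for every $\Delta$. Dyer, Jerrum and Vigoda [10] proved that they are $\Delta$-tunable for every $\Delta$. The second setting is that of proper colorings. The complete graph $K_q$ is $\Delta$-ergodic exactly when $q\ge\Delta+2$. Jerrum's conjecture [13] asserts rapid mixing, with equal fugacities, in the same range. It has now been proved by Mizgerd [15], who also reports an independent proof by Shi and Shao.

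The two theorems suggest a common generalization, which we have not found discussed: *is every $\Delta$-ergodic graph $\Delta$-tunable?* Our main result is that this fails for every $\Delta\ge3$. It fails even if $\Omega$ is required to have linear diameter, as it does in both settings above.

Earlier negative results do not settle the question. Cooper, Dyer and Frieze [9], and Borgs, Chayes, Dyer and Tetali [5], prove slow mixing for particular fugacities. Their results cover dismantleable graphs, for which other fugacities work. Bonsma and Cereceda [4] construct proper colorings at superpolynomial distance, and Wrochna [17] obtains hard recoloring problems on graphs of bounded bandwidth. In those problems other inputs of the same degree have disconnected state spaces. We need an obstacle that survives all fugacities, while leaving a way out of every coloring of every admissible graph.

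# 2 Definitions and results

A *move* changes a coloring at one vertex and produces another coloring. The *diameter* of $\Omega$ is measured in moves. A *single-site chain* is a Markov chain on $\Omega$, reversible or not, each of whose transitions changes at most one vertex. If a chain has transition matrix $P$ and stationary distribution $\pi$, its *mixing time* is

$$T(\varepsilon)=\min\Big\{k:\ \max_{\sigma\in\Omega}d_{\mathrm{TV}}\big(P^k(\sigma,\cdot),\pi\big)\le\varepsilon\Big\}.$$

Our lower bound allows *vertex-dependent fugacities*, meaning that $\pi(\sigma)\propto\prod_v\lambda_v(\sigma(v))$ for arbitrary positive functions $\lambda_v$, which may be chosen with knowledge of $G$. For contrast we also consider the *two-site dynamics*. It picks a uniformly random element of $V_G\cup E_G$ and redraws the one or two colors there from the conditional Gibbs distribution.

**Theorem 1** *For every $\Delta\ge3$ there is a $\Delta$-ergodic constraint graph $H$ with the following properties.*

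*(i) For every $G$ of maximum degree at most $\Delta$, the diameter of $\Omega$ is at most $14n$.*

*(ii) For every sufficiently large multiple $n$ of $6$ there is a $\Delta$-regular graph $G_n$ on $n$ vertices such that, for all vertex-dependent fugacities, every single-site chain preserving the Gibbs distribution has $T(1/4)\ge2^{n-2}$. In particular, $H$ is not $\Delta$-tunable.*

*(iii) There are fugacities on $V_H$ for which the two-site dynamics has $T(\varepsilon)=O(n\log(n/\varepsilon))$ on all $G$ of maximum degree at most $\Delta$, for $0<\varepsilon\le1/4$.*

The obstacle in Theorem 1 is entropic. Certain colorings of $G_n$ encode a combination lock, which can be opened quickly by someone who knows the combination. The combination is stored in the coloring, and for any fugacities there is a combination that the dynamics is very unlikely to try. Replacing the lock by a counter gives an obstacle that no choice of stationary distribution can overcome.

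**Theorem 2** *For every $\Delta\ge3$ there is a $\Delta$-ergodic constraint graph for which the set of colorings of $G_n$ has diameter at least $2^{n-2}$.*

Dismantleability can be tested in polynomial time. One might hope for a similar description of the graphs that are ergodic, or tunable, at a given degree. There is none.

**Theorem 3** *Fix $\Delta\ge3$. It is undecidable whether a given constraint graph is $\Delta$-ergodic. It is also undecidable whether it is $\Delta$-tunable, even under the promise that it is $\Delta$-ergodic.*

All three theorems come from one construction, given in §4. The upper bounds on mixing time use a coupling lemma, proved in §3. That lemma also identifies a property that dismantleable graphs have and our counterexamples lack: a distinguished color can be installed at any vertex by moves nearby, without removing it anywhere else.

Our constraint graphs are very large, and we have not tried to make them small. We leave open the case $\Delta=2$. We also do not know whether there is a function $f$, independent of $H$, such that every $f(\Delta)$-ergodic graph is $\Delta$-tunable. The construction uses the exact degree bound and does not address this.

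# 3 Coupling

In this section the *blocks* are either the vertices of $G$, giving the Glauber dynamics, or its vertices and edges, giving the two-site dynamics. Let $B_r(v)$ be the ball of radius $r$ about $v$.

A looped color $*$ is *locally reachable* if there is an $r$ with the following property. For every $G$ of maximum degree at most $\Delta$, every $\sigma\in\Omega$ and every vertex $v$, some sequence of valid recolorings of blocks inside $B_r(v)$ gives $v$ the color $*$, and no vertex loses the color $*$ along the way.

For example, let $H$ be dismantleable with at least one edge, and take the ordering $c_1<\dots<c_h$ and parent map $p$ of [10]. For $j=h,\dots,2$, replace $c_j$ by $p(c_j)$ throughout $B_{j-2}(v)$. This shows that $c_1$ is locally reachable by single vertex moves.

**Lemma 4** *Suppose $*$ is locally reachable. Give $*$ fugacity $\Lambda$ and every other color fugacity $1$. If $\Lambda$ is large enough in terms of $h$, $\Delta$ and $r$, then the corresponding dynamics is irreducible and has $T(\varepsilon)=O(n\log(n/\varepsilon))$ on all $G$ of maximum degree at most $\Delta$, for $0<\varepsilon\le1/4$.*

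The use of one heavy color goes back to [6]. The proof is a space-time form of disagreement percolation [2], similar to arguments used for noisy cellular automata [14].

**Proof.** Irreducibility is clear, since every coloring can be taken to the constant coloring $*$.

Fix a block and the colors outside it. Call a valid assignment to the block *best* if it uses $*$ as often as possible. If each end of an edge can separately receive $*$, then both can together, because $*$ is looped. Hence passing to a best assignment never removes a $*$.

The assignments that are not best have total probability at most $\eta=h^2/\Lambda$. We may therefore implement an update as follows. Draw a uniformly random ordering of all assignments to the block, and independently declare the update *noisy* with probability $\eta$. If it is not noisy, use the first best assignment in the ordering. If it is noisy, sample from the residual distribution using a further uniform variable. Let each block be updated at rate 1 in continuous time, and run two copies of the chain with the same random choices.

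A *script* for $v$ is a finite sequence of blocks inside $B_r(v)$, each with an ordering. We claim that some script, of length bounded in terms of $h,\Delta,r$, gives $v$ the color $*$ from every initial coloring when it is run without noise.

For one initial coloring, follow the sequence supplied by local reachability, always placing the desired assignment first. Each update either does what is desired or increases the number of $*$'s in $B_r(v)$. In the latter case, begin again from the new coloring. The effect of a script depends only on the colors in $B_{r+1}(v)$, so there are boundedly many initial conditions, each requiring boundedly many steps. Treat them in turn, each time appending a script for the state to which the previous scripts have led. As no $*$ is ever removed, the claim follows.

In a unit time interval, the updates of blocks meeting $B_{r+1}(v)$ form exactly this script with probability at least some $p>0$, independent of $G$ and $\Lambda$. Fix an integer $\tau$. For $k\ge1$, call $(v,k)$ *good* if

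- the script occurs in one of the $\tau$ unit intervals making up $[(k-1)\tau,k\tau]$, and
- no block meeting $B_{r+1}(v)$ has a noisy update during $[(k-1)\tau,(k+1)\tau]$.

Otherwise call it *bad*. If $(v,k)$ is good, then $v$ has color $*$ in both copies throughout $[k\tau,(k+1)\tau]$. A pair is bad with probability at most $\delta=(1-p)^\tau+C\tau\eta$, and its defining updates overlap with those of at most $D$ pairs, itself included. Here $C$ and $D$ depend only on $\Delta$ and $r$. Choose $\tau$, and then $\Lambda$, so that $(\Delta^2+1)\delta^{1/D}\le1/2$.

A disagreement can appear at a vertex only if one is already present within distance 2. Suppose the copies disagree at $v$ at time $K\tau$, and trace the disagreement back to time zero. We obtain a self-avoiding path of $K$ bad pairs starting at $(v,K)$, each step of which lowers $k$ by one or moves the vertex by distance at most 2. Such a path contains at least $K/D$ pairs whose defining updates are disjoint. So the copies disagree somewhere at time $K\tau$ with probability at most

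$$n(\Delta^2+1)^K\delta^{K/D}\le n2^{-K}.$$

Take $K$ to be a large constant multiple of $\log(n/\varepsilon)$. The number of updates by time $K\tau$ is Poisson, and is $O(nK)$ except with probability at most $\varepsilon/2$. Since the copies stay together once they agree, the discrete-time bound follows. □

# 4 Constraint graphs from local rules

Fix $\Delta\ge3$ and a set of $\Delta$ *ports*

$$\Pi=\{s,\bar s,t_1,\dots,t_{\Delta-2}\}.$$

The involution $i\mapsto\bar i$ exchanges $s$ with $\bar s$ and fixes each $t_j$. We write $t=t_1$. A *frame* is a finite non-empty $\Delta$-regular simple graph in which the neighbors of each vertex $v$ are listed as $vi$, $i\in\Pi$, with $(vi)\bar i=v$. Its edges thus form directed *$s$-cycles* and $\Delta-2$ perfect matchings. A word $w$ over $\Pi$, read from left to right, leads from $v$ to a vertex $vw$. The empty word is denoted by $o$.

A *rule* consists of a finite set $\Sigma$ of *labels*, relations $E_i\subseteq\Sigma^2$ with $E_{\bar i}$ the transpose of $E_i$, and a finite set $W(a)$ of non-empty words, called *relators*, for each label $a$. A *model* of the rule is a frame with a labeling $\ell$ such that, for every vertex $v$,

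$$(\ell(v),\ell(vi))\in E_i\quad(i\in\Pi),\qquad vw=v\quad(w\in W(\ell(v))).\tag{1}$$

A *mechanism* consists of a finite set $X$ of *states* and, for each label $a$, a relation $M_a\subseteq X^2$ and a set $F_a\subseteq X$. A *setting* of a model is an assignment of states $x_v$ with $(x_v,x_{vs})\in M_{\ell(v)}$ for all $v$. It is *open* if $x_v\in F_{\ell(v)}$ for some $v$. It *can be opened* if a sequence of settings, changing one vertex at a time, leads from it to an open one.

Given a rule and a mechanism, we now build $H$. The intention is that a coloring can be erased unless it describes a model, and that a model can be erased only after its mechanism has been opened. The starting point is the familiar fact that a proper $(\Delta+1)$-coloring is frozen when every vertex sees all the other colors; see [3]. Recording locally distinct names in the colors is a device in the spirit of Häggkvist and Hell [12].

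Let $N=\Delta^4+1$. A *card* is an injective map $\kappa:\{o\}\cup\Pi\to\Sigma\times\mathbb Z_N$ such that, for each port $i$, the labels of $\kappa(o)$ and $\kappa(i)$ are related by $E_i$. It lists the label and name of a vertex and of its intended neighbors. We say that $\kappa'$ is *at port $i$* of $\kappa$ if

$$\kappa(i)=\kappa'(o)\quad\text{and}\quad\kappa'(\bar i)=\kappa(o).$$

By injectivity this holds for at most one $i$. Let $\mathcal W$ be the set of all suffixes of relators, including $o$. There are three kinds of color.

- A *live* color is a triple $(\kappa,Q,x)$, where $\kappa$ is a card, $Q\subseteq\mathcal W$ and $x\in X$. Its label $a$ is that of $\kappa(o)$. It is an *alarm* if $x\in F_a$, or if $Q$ contains a word of $W(a)$ but does not contain $o$.
- A *dying* color is a pair $[\kappa,i]$, where $\kappa$ is a card and $i$ a port.
- There is one *dead* color $*$.

Live colors $(\kappa,Q,x)$ and $(\kappa',Q',x')$, with labels $a$ and $a'$, are adjacent if the following hold for some port $i$.

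A1. The card $\kappa'$ is at port $i$ of $\kappa$.

A2. For all words $w$, if $iw\in Q$ then $w\in Q'$, and if $\bar iw\in Q'$ then $w\in Q$.

A3. If $i=s$ then $(x,x')\in M_a$, and if $i=\bar s$ then $(x',x)\in M_{a'}$.

The dying colors and $*$ form a clique with all loops present. A dying color $[\kappa,i]$ is also adjacent to every alarm, and to every live color whose card is at some port $j\ne i$ of $\kappa$. There are no other edges.

For the next three lemmas, let $G$ have maximum degree at most $\Delta$ and let $\sigma\in\Omega$. We describe vertices by the kind of their color. A vertex is *sound* if it is live and has, at each port, a live neighbor that is not an alarm. By the degree bound, a sound vertex $v$ has exactly one neighbor $vi$ at each port $i$, and no other neighbors.

**Lemma 5** *A live vertex that is not sound can be made dying in one move. No neighbor of an alarm or of a non-live vertex is sound. If $G$ is connected and has an unsound vertex, then the constant coloring $*$ can be reached in at most $2n$ moves.*

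**Proof.** If a live vertex has card $\kappa$ and no live non-alarm neighbor at port $i$, then $[\kappa,i]$ is adjacent to the colors of all its neighbors. The second statement follows from the degree bound. For the third, visit the vertices in order of distance from an unsound one, making each dying if it is live. Then recolor every vertex $*$. □

The sets $Q$ serve to detect a relator that fails to close up. Let $L$ be the greatest length of a relator, and write $Q_u$ for the set held by $u$.

**Lemma 6** *Suppose all vertices of $B_L(v)$ are sound, and $vw\ne v$ for a relator $w$ of the label of $v$. Then $v$ can be made an alarm by at most $2|\mathcal W|$ moves in $B_L(v)$, which change only the sets $Q_u$.*

**Proof.** All neighbors of vertices in $B_L(v)$ are live, so only A2 needs to be maintained.

First, for each $w'\in\mathcal W$ in order of decreasing length, delete $w'$ from $Q_u$, where $u$ is the vertex with $uw'=v$. This could violate A2 only if $iw'\in Q_{u'}$ for a vertex with $u'i=u$. But then $u'iw'=v$, so that word has already been deleted. At the end, $o\notin Q_v$.

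Next, for each factorization $w=w_1w_2$ in order of increasing length of $w_2$, insert $w_2$ into $Q_{vw_1}$. Inserting $o$ is always permitted, and each later insertion is justified by the preceding one. The word $o$ is inserted only at $vw\ne v$. So finally $w\in Q_v$ and $o\notin Q_v$. □

**Lemma 7** *Suppose $G$ is connected and all its vertices are sound. Then the cards make $G$ a labeled frame. If it is not a model, an unsound vertex can be produced in at most $2|\mathcal W|$ moves. If it is a model and its setting can be opened in $k$ steps, then $k$ moves suffice. In particular, $H$ is $\Delta$-ergodic if every setting of every model can be opened.*

**Proof.** The definition of cards and A1 give a frame satisfying the first condition in (1). If the second fails, apply Lemma 6. Otherwise A3 says that the states form a setting, and every single vertex change of setting is a move. An open setting contains an alarm. In both cases the neighbors of the alarm are unsound. The last statement follows by applying this and Lemma 5 to each component of an arbitrary input graph. □

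We next show that opening the mechanism is the only way out of a model. A graph is *twin-free* if no two vertices have the same neighborhood. A *naming* of a model is a map $\nu$ from its vertices to $\mathbb Z_N$ that separates any two vertices at distance at most 4; one exists by greedy coloring. It determines cards

$$\kappa_v(i)=(\ell(vi),\nu(vi)),\qquad i\in\{o\}\cup\Pi.$$

Let $\Omega_\nu$ be the set of colorings in which each $v$ is live with card $\kappa_v$. Every setting occurs in $\Omega_\nu$, since we may take all $Q_v$ empty.

**Lemma 8** *In a twin-free model, if the setting of $\sigma\in\Omega_\nu$ is not open, then every move from $\sigma$ stays in $\Omega_\nu$.*

**Proof.** If $Q_v$ contains a relator $w$ of the label of $v$, repeated use of A2 gives $o\in Q_{vw}=Q_v$. Hence $\sigma$ has no alarms.

Suppose $v$ is recolored. The new color cannot be $*$, so it has a card $\kappa$. For each neighbor $u$ of $v$, the card $\kappa_u$ is at some port $j(u)$ of $\kappa$. Thus $\kappa(o)$ carries the name of the vertex $u\,\overline{j(u)}$. As $u$ varies, these vertices are within distance 4 of each other, so they coincide. Their common value is adjacent to all neighbors of $v$, and is therefore $v$. It follows that $u=vj(u)$ for every neighbor $u$. So $\kappa=\kappa_v$ and every port is occupied, which rules out a dying color. □

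It remains to find a useful rule. Our mechanisms will be operated from a marked vertex. Every model must therefore have a mark, while some large models should have only one.

The *halving rule* has labels $(j,f)\in\mathbb Z_6\times\{0,1\}$, consisting of a *phase* and a *flag*. The relation $E_s$ requires the phase to increase by one, and the flag to stay the same except between phases 5 and 0. The relations $E_{t_j}$ allow all pairs. Each $s$-cycle is thus divided into *cells* of six vertices with a common flag. The label $(5,1)$ is the *marker*. The only relator is $s^6t\bar s^3t$, at the label $(0,0)$. It requires that

$$vs^6t=vts^3\tag{2}$$

when $v$ is the first vertex of a cell with flag 0. This is a relation of Baumslag–Solitar type [1]. The descent in the next proof is the one familiar from the binary tiling of the hyperbolic plane [16].

**Lemma 9** *Every model of the halving rule contains a marker.*

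**Proof.** Otherwise all flags are 0. Take a vertex $v$ of phase 0 on a shortest $s$-cycle, of length $6k$. Applying (2) $k$ times gives $vt=vs^{6k}t=vts^{3k}$. So $vt$ lies on a shorter $s$-cycle. □

**Lemma 10** *Let $G'$ consist of disjoint directed cycles of lengths divisible by 6, together with a matching that never joins two vertices at distance at most 3 along a cycle. If at least $2\Delta^3+2$ vertices are unmatched, then $G'$ extends to a twin-free frame on the same vertices, in which $s$ follows the cycles and $t$ extends the matching.*

**Proof.** It suffices to produce a frame with no subgraph $K_{2,3}$. The graph $G'$ has none. Indeed, two vertices with three common neighbors would share a neighbor along a cycle. They would then be $u$ and $us^2$, and $u$ would be matched to $us^3$.

We first match the unmatched vertices, and then add $\Delta-3$ perfect matchings, one at a time. In each round we join only vertices whose current distance exceeds 3. The set to be matched has even size, and each vertex has at most $\Delta^3$ forbidden partners. By Dirac's theorem the graph of permitted pairs has a Hamilton cycle, and hence a perfect matching. If a round created a $K_{2,3}$, that subgraph would contain a 4-cycle with exactly one new edge, contrary to the distance condition. □

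We can now define $G_n$ for large $n=6m$. Take the cycle $0,1,\dots,n-1$, give $v$ the phase $v\bmod6$, and give flag 1 to the last cell only. Put

$$(6j)t=3m+1+3j\qquad(0\le j<m).\tag{3}$$

These chords join the vertices of phase 0 to distinct vertices of phases 1 and 4. The difference between their ends lies in $[4,3m+1]$, so Lemma 10 completes them to a twin-free frame. Equation (2) holds at $6j$ for $j\le m-2$. Thus $G_n$ is a model of the halving rule whose only marker is $n-1$.

# 5 Proof of Theorem 1

We combine the halving rule, for which $|\mathcal W|=12$, with the following *lock*. Let $q=2^{84}$. A state is a pair $(z,d)$, consisting of a *stage* $z\in\{0,1,2\}$ and a *digit* $d\in\{1,\dots,q\}$. For a label $a$ of phase $j$, the pair $((z,d),(z',d'))$ belongs to $M_a$ when both of the following hold.

L1. If $a$ is the marker then $z'\le z+1$, and otherwise $z'\le z$.

L2. We have $d=d'$ in each of three cases: $j=0$; $j=1$ and $z=2$; $j=2$ and $z\ge1$.

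The set $F_a$ consists of the states of stage 2 if $a$ is the marker, and is empty otherwise.

The digits at phases 0 and 1 of a cell always agree, so no single change of setting alters them. We call the sequence of these digits the *secret*, and the sequence of digits at phase 2 the *guess*. At stage 1 the guess is held in place by a copy at phase 3. At stage 2 it must also agree with the secret.

**Part (i).** Consider any setting of any model. By Lemma 9 there is an $s$-cycle $v_0,\dots,v_k$ with $v_k$ a marker. Make five passes over it.

1. From $v_k$ down to $v_0$, lower every stage 2 to 1.
2. In the same order, lower every stage to 0.
3. In each cell, set the digits at phases 2 and 3 equal to the digit at phase 1.
4. From $v_0$ up to $v_k$, raise every stage to 1.
5. In the same order, raise every stage to 2.

The order of the changes preserves L1, with the marker supplying the slack needed on the edge from $v_k$ to $v_0$. Lowering a stage only relaxes L2. The digits changed in the third pass are unconstrained, and after that pass all the equalities in L2 hold. The final setting is open.

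Now let a component of an input graph have $n'$ vertices. If all are sound then $n'\ge6$, and Lemma 7 produces an unsound vertex in at most $\max(24,5n')=5n'$ moves. By Lemma 5, a further $2n'$ moves color the component $*$. So every coloring is within $7n$ moves of the constant coloring. This proves (i) and shows that $H$ is $\Delta$-ergodic.

**Part (ii).** Fix vertex-dependent fugacities on $G_n$, where $n=6m$, and a naming $\nu$. In every coloring of $\Omega_\nu$, the stages satisfy

$$z_0\ge z_1\ge\dots\ge z_{n-1}\ge z_0-1.\tag{4}$$

For $b\in\{1,\dots,q\}^m$ define subsets $B_b\subseteq C_b\subseteq A_b$ of $\Omega_\nu$ by

$$\begin{aligned}
A_b&=\{\text{secret}=b,\text{ and either }z_0<2\text{ or guess}\ne b\},\\
C_b&=\{\text{secret}=b,\ z_0<2\},\\
B_b&=\{\text{secret}=b,\ z_0<2,\ \text{guess}=b\}.
\end{aligned}$$

We first show that every move out of $A_b$ starts in $B_b$. In an open setting all stages are 2, by (4), so the guess equals the secret. Hence no member of $A_b$ is open. By Lemma 8, a move from $\sigma\in A_b$ to $\sigma'\notin A_b$ stays in $\Omega_\nu$, and it preserves the secret. So $\sigma'$ has $z_0=2$ and guess $b$.

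Suppose $\sigma$ also had $z_0=2$. Then all stages in both colorings would be at least 1, and in both each digit of the guess would be held by two vertices. The two guesses would be equal, contradicting $\sigma\in A_b$. Thus $\sigma$ has $z_0<2$, and the recolored vertex is $0$. The guess is unchanged, and $\sigma\in B_b$.

Next we choose $b$ to make $B_b$ unlikely. The fugacities may correlate the guess with the secret by way of the stages and the sets $Q_v$. The point is that these variables take too few values to convey the secret.

A member of $C_b$ is specified by $\omega=(z_v,Q_v)_{v}$ and the list $y$ of digits at phases 2 to 5. All stages are 0 or 1, so $\omega$ takes at most $2^{13n}$ values. As no stage is 2, the set of valid pairs $(\omega,y)$ does not depend on $b$. The weight of the coloring is a product of two factors. The vertices of phases 0 and 1 contribute a function of $(\omega,b)$, and the others contribute a function of $(\omega,y)$. Therefore, under $\pi$ conditioned on $C_b$ and on $\omega$, the guess has a distribution $p_\omega$ that does not depend on $b$. It follows that

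$$\frac{\pi(B_b)}{\pi(C_b)}\le\max_\omega p_\omega(b)\le\sum_\omega p_\omega(b).$$

The right side sums to at most $2^{13n}$ over the $q^m=2^{14n}$ values of $b$. Hence some $b$ satisfies

$$\pi(B_b)\le2^{-n}\pi(C_b)\le2^{-n}\pi(A_b).\tag{5}$$

Apply this argument to both namings $\nu$ and $\nu+1$. Since $\Omega_\nu$ and $\Omega_{\nu+1}$ are disjoint, one of the two resulting sets $A=A_b$ has $\pi(A)\le1/2$. Let $B$ be the corresponding set $B_b$.

Start any single-site chain that preserves $\pi$ from $\pi$ conditioned on $A$. At every time its distribution is pointwise at most $\pi/\pi(A)$, so by (5) it lies in $B$ with probability at most $2^{-n}$. It therefore leaves $A$ within $k$ steps with probability at most $k2^{-n}$. Its variation distance from $\pi$ at time $k$ is at least $1/2-k2^{-n}$, and by convexity the same holds for some deterministic start. Thus $T(1/4)\ge2^{n-2}$.

**Part (iii).** By Lemma 4 it suffices to show that $*$ is locally reachable when edges are allowed as blocks. Given $v$, we first make it non-live. If it is unsound, Lemma 5 does this. If it is sound, each of $v$ and $vs$ has at most $\Delta-1$ other neighbors, and so has a port that none of those neighbors occupies. Recolor $v$ and $vs$ together with the corresponding dying colors, which are adjacent.

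Now use Lemma 5 to make every remaining live neighbor of $v$ dying, and give $v$ the color $*$. Everything takes place in $B_1(v)$, and no $*$ is removed. This completes the proof of Theorem 1. □

# 6 Proof of Theorem 2

We keep the halving rule and replace the lock by a *counter*, with state set $X=\mathbb Z_7$. If $a$ is not the marker, let

$$M_a=\{(x,x'):x-2x'\in\{0,1,2\}\},\qquad F_a=\emptyset.$$

If $a$ is the marker, let $M_a=\{0,1,2\}\times\mathbb Z_7$ and $F_a=\{1,2\}$.

By Lemma 9, every model has a segment $v_0,\dots,v_k$ of an $s$-cycle that begins just after a marker and ends at the next marker, possibly the same one. Write $x_j$ for the state of $v_j$. Define integers $e_j\in\{0,1,2\}$ by

$$e_j\equiv x_j-2x_{j+1}\quad(j<k),\qquad e_k\equiv x_k\pmod7.$$

If $e_k=0$, take the least $j$ with $e_j<2$ and add 1 to $x_j$. This raises $e_j$ by one and, if $j>0$, lowers $e_{j-1}$ from 2 to 0. The result is a setting in which $(e_k,\dots,e_0)$ is lexicographically larger. Repeating this, we reach $e_k>0$. So every setting can be opened, and $H$ is $\Delta$-ergodic by Lemma 7.

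For the lower bound, consider the integer

$$E=\sum_{j=0}^k2^je_j.$$

Suppose a setting is changed at $v_j$, with $j\ge1$. Then $e_j$ and $e_{j-1}$ change by integers $d,d'\in[-2,2]$ with $d'+2d\equiv0\pmod7$. Since $|d'+2d|\le6$, we have $d'=-2d$, and $E$ is unaltered. A change at $v_0$ alters $E$ by at most 2, and a change outside the segment does not alter it. Starting with all states zero, it therefore takes at least $2^{k-1}$ steps to reach $e_k>0$.

In $G_n$ there is one segment, with $k=n-1$. Start from a coloring in $\Omega_\nu$ with all states zero. By Lemma 8, any path to the constant coloring $*$ must reach an open setting before it leaves $\Omega_\nu$. Its length is at least $2^{n-2}$. □

# 7 Proof of Theorem 3

A *tile set* $\mathcal T$ is a finite set of Wang tiles, that is, unit squares with colored sides that must match where the squares meet. We use the following theorem of Gurevich and Koryakov [11]. *No algorithm that halts on all tile sets accepts every one that admits a doubly periodic tiling of the plane and rejects every one that admits no tiling.*

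Given $\mathcal T$, define a rule $R_0$ whose labels consist of a phase in $\mathbb Z_6$ and a tile.

- The relation $E_s$ increases the phase by one and keeps the tile constant within a cell. From phase 5 to phase 0, the second tile must fit to the right of the first.
- The relation $E_t$ pairs phase 2 only with phase 3, and conversely, and the tile at phase 3 must fit above the tile at phase 2. Labels of the other phases may be paired freely with one another. The remaining relations $E_{t_j}$ allow all pairs.
- Every label of phase 2 has the relator $s^6t\bar s^6t$.

Let $R_1$ be obtained by adding flags to the labels and imposing the conditions of the halving rule as well. Build $H_0$ from $R_0$ and the trivial mechanism, which has one state, no constraints and all $F_a$ empty. Build $H_1$ from $R_1$ and the counter, treating every label with phase 5 and flag 1 as a marker. Both graphs are computable from $\mathcal T$. Forgetting the tiles turns a model of $R_1$ into a model of the halving rule. So the argument of §6 shows that $H_1$ is always $\Delta$-ergodic.

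Suppose first that $\mathcal T$ admits no tiling. By compactness it cannot tile some $k\times k$ square. Consider an $H_0$- or $H_1$-coloring of a graph of maximum degree at most $\Delta$, and a vertex $v$. Put $r_0=8k+5$, and note that $L=14$.

We claim that either $B_{r_0+L}(v)$ contains an unsound vertex, or some relator fails at a vertex of $B_{r_0}(v)$. If not, take a vertex $u$ of phase 2 within distance 5 of $v$, and put $\alpha=s^6$ and $\beta=t\bar s$. Both words lead from phase 2 to phase 2, and the relator says that they commute at every such vertex of $B_{r_0}(v)$. Placing the tile of $u\alpha^i\beta^j$ at position $(i,j)$, for $0\le i,j<k$, then tiles the square. This proves the claim.

Using Lemma 6 if necessary, we obtain an unsound vertex within bounded distance of $v$. By Lemma 5 we can make all vertices on a shortest path from it to $v$ non-live, then do the same for the neighbors of $v$, and finally color $v$ with $*$. No $*$ is removed. So $*$ is locally reachable by single vertex moves, and Lemma 4 shows that $H_0$ and $H_1$ are both $\Delta$-ergodic and $\Delta$-tunable.

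Suppose instead that $\mathcal T$ admits a tiling with period $p\ge2$ in both coordinate directions. For a large multiple $m$ of $p$, take $p$ cycles of length $6m$, indexed by $\mathbb Z_p$. Give each the phases, flags and chords (3) used for $G_{6m}$. Put the tile from position $(i,j)$ in cell $i$ of cycle $j$. Join the phase 2 vertex of that cell by a $t$-edge to the phase 3 vertex of cell $i$ of cycle $j+1$. There remain $2mp$ unmatched vertices, all of phases 1, 4 or 5. Lemma 10 completes this graph to a twin-free model of $R_1$, and hence of $R_0$, with $n=6mp$ vertices.

For $H_0$ no setting is open. By Lemma 8 the non-empty set $\Omega_\nu$ is closed under moves, and it does not contain the constant coloring $*$. So $H_0$ is not $\Delta$-ergodic.

For $H_1$, every segment between markers has $n/p$ vertices. The argument of §6 gives two colorings at distance at least $2^{n/p-2}$. Single-site chains started from these colorings have disjoint supports until half that many steps have passed. So $T(1/4)\ge2^{n/p-3}$ for all fugacities, and $H_1$ is not $\Delta$-tunable.

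An algorithm for $\Delta$-ergodicity, applied to $H_0$, would therefore separate the two classes of tile sets. So would an algorithm for the $\Delta$-tunability of $\Delta$-ergodic graphs, applied to $H_1$. Theorem 3 follows. □
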